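# Model Selection from Missing Data Can Need Doubly Exponentially Many Samples on an Open Set of Identifiable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When different samples record different variables, some pairs of variables may never be seen together. Selecting a Gaussian graphical model then means finding the support of a matrix from part of its inverse. Chen [Che11] called this inverse matrix completion and proposed a convex relaxation for it. His guarantee assumes bounded eigenvalues, a minimum edge strength, a restricted isometry property, and a small second-order residual. It applies once the sample is sufficiently large.

The best extension one could hope for would replace the last two assumptions by the bare requirement that the observed covariances determine the graph. Existing results suggest a moderate price. With bounded degree and edge strength $\theta$, complete data need order $\theta^{-2}\log p$ samples [WWR10, MVL20]. Lower bounds for actively chosen patterns have the same order per variable [SC17], and polynomial rates hold when entries are missing at random [LW12]. The closest work is that of Vinci, Dasarathy and Allen [VDA19], who allow unobserved pairs. They recover the graph when all edges are known to be observed pairs, and recover it partially under further conditions. We know of no superpolynomial lower bound for identifiable, well-conditioned, bounded-degree models with unobserved pairs.

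We show that the price can be doubly exponential in the number $m$ of unobserved pairs.

* For small $\theta$, we construct a bounded-degree graph on which **every** choice of weights in a full-dimensional box gives a well-conditioned, identifiable model. Each of these models needs $\theta^{-2^{\Omega(m)}}$ samples to be told apart from another identifiable model with a different graph. Identifiability is relative to the models with edge strength at least $\theta$, bounded variances and bounded diagonal precision. With only two patterns, the same construction needs $\theta^{-2^{\Omega(p)}}$ samples.
* Conversely, take any identifiable model of bounded degree and any $l$ patterns. Then $l\,\theta^{-2^{O(m)}}\log p$ samples suffice, without regard to computation, if the weights have a common denominator polynomial in $1/\theta$. The same holds with high probability for independent random weights of density at most $1/\theta$.

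## 2 Problem Setup and Notational Convention

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ and $K=\Sigma^{-1}$. The graph $G(K)$ has an edge for each nonzero off-diagonal entry of $K$. As in [Che11], there are patterns $o_1,\dots,o_l$, which we assume cover $[p]$. Each of $n$ independent samples reveals $j$ and $X_{o_j}$, where $j$ is uniform and independent of $X$.

Put $\Omega=\bigcup_j o_j\times o_j$, and let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. An unordered pair outside $\Omega$ is *missing*, and $m$ counts the missing pairs. Two positive definite matrices are *equivalent*, written $K\equiv K'$, if $\mathcal P_\Omega(K^{-1})=\mathcal P_\Omega(K'^{-1})$. Equivalent matrices generate the same data distribution. We write $\mathrm{TV}_n(K,K')$ for the total variation distance between the laws of $n$ samples.

Let $\mathcal K(\theta)$ be the set of $K\succ0$ with
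$$K_{ii}\le2,\qquad (K^{-1})_{ii}\le2,\qquad |K_{ij}|\ge\theta\ \text{ on every edge}.$$
Its members of maximum degree at most $d$ form $\mathcal K(\theta,d)$. A matrix is *well conditioned* if its spectrum lies in $[1/2,2]$, which implies the first two bounds. We call $K\in\mathcal K(\theta)$ *identifiable* if every equivalent member of $\mathcal K(\theta)$ has graph $G(K)$.

Let $\Sigma^n_\Omega$ be the matrix of pairwise empirical covariances, and let $\|\cdot\|_\infty$ denote the largest absolute entry. The non-convex program that [Che11] relaxes, restricted to our class, is
$$\text{minimize }\|K\|_0\quad\text{subject to }K\in\mathcal K(\theta,d),\quad \|\mathcal P_\Omega(K^{-1})-\Sigma_\Omega^n\|_\infty\le\epsilon_n. \tag{1}$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

## 3 Approach: Exact Parametrization of the Completions

The relaxation in [Che11] keeps the part of $K$ that is linear in the missing covariances and treats the rest as noise. Our constructions use the nonlinear part, so we describe it exactly.

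**Lemma 1.** *Let $U$ contain both ends of every missing pair. For $K\succ0$ put $D=K_{UU}$ and $M=D^{-1}K_{U,\cdot}$. The matrices equivalent to $K$ are exactly*
$$K+M^\top(D'-D)M,$$
*where $D'\succ0$ and $D'^{-1}-D^{-1}$ is supported on missing pairs.*

**Proof.** With $R=[p]\setminus U$, block inversion gives
$$K=M^\top DM+(0\oplus\Sigma_{RR}^{-1}),\quad M=[\,I,\ -\Sigma_{UR}\Sigma_{RR}^{-1}\,],\quad D^{-1}=\Sigma_{UU}-\Sigma_{UR}\Sigma_{RR}^{-1}\Sigma_{RU}.$$
Adding to $\Sigma$ a symmetric $H$ supported on missing pairs leaves $M$ and $\Sigma_{RR}$ unchanged and adds $H_{UU}$ to $D^{-1}$. The sum $\Sigma+H$ is positive definite exactly when $D^{-1}+H_{UU}$ is. ∎

We will perturb $K^*$ by a tiny amount so that its equivalence class acquires an identifiable member with a different graph. The next lemma turns this into a lower bound.

**Lemma 2.** *If $K^*$ is well conditioned, $\|\tilde K-K^*\|_F\le\varepsilon\le1/4$ and $K'\equiv\tilde K$, then $\mathrm{TV}_n(K^*,K')\le\sqrt n\,\varepsilon$.*

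**Proof.** We may replace $K'$ by $\tilde K$ and reveal complete samples. The eigenvalues $\mu_i$ of $(K^*)^{-1/2}(\tilde K-K^*)(K^*)^{-1/2}$ satisfy $\sum\mu_i^2\le4\varepsilon^2\le1/4$. The Kullback–Leibler divergence per sample is therefore $\frac12\sum(\mu_i-\log(1+\mu_i))\le2\varepsilon^2$. Apply Pinsker's inequality. ∎

The perturbation is made tiny by repeated squaring. Encoding arithmetic by incidences goes back to von Staudt. It has been used to force doubly exponential precision in point configurations [GPS89] and in dot product representations of graphs [KM12]. Here the encoding must also work for arbitrary edge weights, and it must exclude every unintended completion.

## 4 Theoretical Limits

### 4.1 Main Results

**Theorem 1 (lower bound).** *There are absolute constants $C,d_0,\theta_0>0$ with the following property. Let $k\ge1$ and $p\ge Ck$. There are graphs $G_0\subset G_1$ on $[p]$, of degree at most $d_0$ and differing in at least $k$ edges. There are also two collections of patterns, one with $m\le Ck$ and one with $l=2$. Under either collection:*

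1. *No positive definite matrix with graph $G_0$ is equivalent to one with graph $G_1$.*
2. *Let $0<\theta\le\theta_0$, and let $K^*$ be any symmetric matrix with graph $G_0$ such that*
$$0.9\le K^*_{ii}\le1.1,\qquad \theta^{2/3}\le|K^*_{ij}|\le2\theta^{2/3}\ \text{ on every edge}. \tag{2}$$
*Then there is a matrix $K'$ with graph $G_1$ such that $K^*$ and $K'$ are well-conditioned, identifiable members of $\mathcal K(\theta)$, and*
$$\mathrm{TV}_n(K^*,K')\le\theta\qquad\text{for all }n\le\theta^{-2^k/10}.$$

For the converse, say that $K^*\in\mathcal K(\theta,d)$ has *gap* $\varepsilon$ if the following holds. Whenever $K'\in\mathcal K(\theta,d)$ satisfies $\|\mathcal P_\Omega(K'^{-1}-(K^*)^{-1})\|_\infty<\varepsilon$, some member of $\mathcal K(\theta,d)$ with graph $G(K')$ is equivalent to $K^*$.

**Theorem 2 (upper bound).** *For each $d$ there is a constant $C_d$ such that the following holds for all $p$ and all patterns with $m\ge1$. Let $1/\theta\ge2$ be an integer and let $0<\delta<1$.*

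1. *If $Q$ is a positive integer, and $\theta$ and the entries of $K^*\in\mathcal K(\theta,d)$ are multiples of $1/Q$, then $K^*$ has gap $Q^{-2^{C_dm}}$.*
2. *Fix a graph of degree at most $d$. Draw the diagonal and edge entries of $K^*$ independently, with densities at most $1/\theta$. The probability that $K^*$ lies in $\mathcal K(\theta,d)$ and fails to have gap $(\theta\delta)^{2^{C_dm}}$ is at most $\delta$.*
3. *Suppose $K^*$ has gap $\varepsilon\le1$, and every equivalent member of $\mathcal K(\theta,d)$ with another graph has more edges. The latter holds in particular if $K^*$ is identifiable. If $n\ge C_d\,l\,\varepsilon^{-2}\log(p/\delta)$, then program (1) with $\epsilon_n=\varepsilon/3$ recovers $G(K^*)$ with probability at least $1-\delta$.*

**Explanations.**

(a) Consider a procedure that may abstain, and that returns a wrong graph with probability at most $1/4$ on each identifiable model. With $n\le\theta^{-2^k/10}$, it finds the correct graph with probability at most $1/4+\theta$ at *every* point of the box (2). Randomizing the weights within the box does not help. The rival $K'$ does depend on $K^*$, and its weights are not arbitrary.

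(b) The uniform distribution on the box satisfies the density assumption of Theorem 2. So for fixed small $\theta$ and fixed $d\ge d_0$, the two theorems match up to the constant multiplying $m$ and the factor $l\log p$.

(c) For such $\theta$ and $d$, taking $k=\lceil2\log_2\log p\rceil$ shows that $O(\log\log p)$ missing pairs can force a superpolynomial sample size. If $m$ is at most a small constant times $\log\log p$, the identifiable models covered by Theorem 2 need only $l\,p^{o(1)}$ samples, for fixed $Q$ and $\delta$.

(d) Theorem 1 does not contradict [Che11]. It shows that replacing the isometry and residual conditions there by identifiability has a doubly exponential cost for every algorithm.

### 4.2 Proof of the Lower Bound

We first build an infeasible system of orthogonality relations that is very nearly feasible. We then embed it in the completions of $K^*$.

#### 4.2.1 An Almost Feasible Orthogonality System

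**Lemma 3.** *For each $k\ge1$ there are sets $S_v\subseteq\{0,\dots,2k+2\}$ indexed by $v\in\mathcal V$, a set $\mathcal E$ of pairs from $\mathcal V$, and a distinguished pair $e^*\in\mathcal E$, with the following properties. Each $S_v$ has between 2 and 5 elements, and each coordinate lies in at most 40 of these sets. Call a family of real vectors $(w_v)$ proper if $\operatorname{supp}w_v=S_v$ for all $v$.*

1. *No proper family is orthogonal on all pairs in $\mathcal E$.*
2. *For $0<\eta\le1$, some proper family is orthogonal on $\mathcal E\setminus\{e^*\}$ and has inner product in $(0,\eta^{2^k}]$ on $e^*$. One of its entries equals $\eta$. All its other nonzero entries have magnitude in $[1/2,2]$, and every coordinate carries such an entry.*

**Proof.** Write $u\parallel_{ab}v$ for the requirement that $u$ and $v$ be proportional on coordinates $a,b$. We impose it by adding a *witness* vector with support $\{a,b\}$ that must be orthogonal to both.

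There are $k$ stages. Stage $j$ uses coordinates $2j-1,\dots,2j+2$, locally numbered $1,\dots,4$. Besides witnesses, it has seven vectors. Their supports are those of the normal forms below.

| Vector | Constraints | Normal form |
|---|---|---|
| $v_1$ | none | $(1,1,1,1)$ |
| $v_2$ | $\parallel_{24}v_1$ | $(1,z,q,z)$ |
| $v_3$ | $\parallel_{12}v_1,\ \parallel_{14}v_2$ | $(1,1,0,z)$ |
| $v_4$ | $\parallel_{14}v_1,\ \parallel_{24}v_3$ | $(z,1,s,z)$ |
| $v_5$ | $\parallel_{34}v_1,\ \parallel_{23}v_4$ | $(0,1,s,s)$ |
| $v_6$ | $\parallel_{23}v_1,\ \parallel_{24}v_5$ | $(0,1,1,s)$ |
| $v_7$ | $\perp v_1,v_2,v_4$ | $(\lambda,1-\lambda,-1,0)$ |

We add three further requirements.

* *Links.* On the two coordinates shared by consecutive stages, the later $v_1$ is proportional to the earlier $v_2$, and the later $v_2$ is proportional to the earlier $v_6$.
* *Start.* In stage 1, the support of $v_2$ also contains coordinate 0. An extra vector with support $\{0,1,2\}$ is orthogonal to $v_1$ and $v_2$.
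* *End.* In stage $k$ we require $v_2\parallel_{34}v_6$. The pair $e^*$ consists of this witness and $v_6$.

Suppose a proper family satisfies all constraints. Within one stage, divide each of the four coordinates of $v_1,\dots,v_6$ by the corresponding entry of $v_1$, and multiply that coordinate of $v_7$ by the same entry. Rescaling the vectors one at a time then gives the normal forms, with
$$\lambda(1-\lambda)\ne0,\qquad q=\lambda+(1-\lambda)z,\qquad s=\lambda z+1-\lambda.$$

These operations preserve the cross ratios $[u,v]_{ab}=u(a)v(b)/(u(b)v(a))$ among $v_1,\dots,v_6$. Stage $j$ has input $z_j=[v_1,v_2]_{12}=z$ and output $z_{j+1}=[v_2,v_6]_{34}=qs/z$. The links make each output the next input. Expanding $qs$ gives
$$z_{j+1}-1=\lambda_j(1-\lambda_j)\frac{(z_j-1)^2}{z_j}. \tag{3}$$
The start forces $z_1\ne1$, since otherwise the extra vector and $v_2$ would have a nonzero inner product coming from coordinate 0. The end forces $z_{k+1}=1$. This contradicts (3) and proves part 1.

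For part 2, take $\lambda_j=1/2$ and $z_1=1+\eta$, and define $z_j\in(1,2]$ by (3). In each normal form, divide the third and fourth coordinates of $v_1,\dots,v_6$ by $q$ and $z$ respectively. Multiply the third coordinate of $v_7$ by $q$. On coordinates $3,4$ we now have $v_2=(1,1)$ and $v_6=q^{-1}(1,z_{j+1})$, so the links hold.

In stage 1, put $v_2(0)=1$ and let the extra vector be $(\eta,1,-1)$. Use $(-u(b),u(a))$ as the witness of $u\parallel_{ab}v$. Only $e^*$ fails, with inner product $(z_{k+1}-1)/q\in(0,\eta^{2^k}]$. The bounds on the entries follow from $q=s=(1+z)/2$. ∎

#### 4.2.2 Construction of the Graphs

For each coordinate $i$, taken cyclically modulo $2k+3$, create a *cluster* consisting of a *center* $c_i$ and several *leaves*. One leaf is the *relay* $e_i$. For each $v$ with $i\in S_v$, there is also a *working leaf* $a_{v,i}$ and its *twin* $\bar a_{v,i}$. Let $U$ be the union of the clusters.

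Next create vertices called *probes*. Each probe $r$ has an attachment set $N(r)\subseteq U$ that meets each cluster at most once. Some pairs of probes are designated *test pairs*.

* For each $u\in U$, there is a probe attached to $\{u\}$.
* For each $v\in\mathcal V$, there is a probe $r_v$ attached to $\{a_{v,i}:i\in S_v\}$. Each pair in $\mathcal E$ gives a test pair. Let $\{r^*,s^*\}$ be the one given by $e^*$.
* For each $i$, there is a test pair of new probes attached to $\{c_{i-1},c_i\}$ and $\{c_{i-1},e_i\}$.
* For each working leaf $a$ of cluster $i$, there is a test pair of new probes attached to $\{e_{i-1},a\}$ and $\{e_{i-1},\bar a\}$.

In $G_0$, each probe is joined to its attachment set. Two probes are joined if they meet a common cluster and are not a test pair. There are no other edges. To obtain $G_1$, make each cluster a clique and join each probe to all vertices of every cluster it meets. Both graphs have bounded degree and $O(k)$ vertices, and they differ inside every cluster. Add isolated vertices to reach $p$.

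We need two properties of the patterns. Every center–leaf pair within a cluster must be missing, and every missing pair must consist of a center and a leaf. Taking all pairs other than the within-cluster center–leaf pairs as patterns gives $m=O(k)$. Alternatively, take the two patterns "everything except the centers" and "everything except the leaves".

#### 4.2.3 Identifiability

Let $K\succ0$ have graph $G_0$, except that $K_{r^*s^*}$ may be nonzero. Then $D=K_{UU}$ is diagonal. Put $V=D^{-1/2}K_{U,\cdot}$, whose column at a probe $r$ has support $N(r)$. By Lemma 1, the equivalent matrices are
$$L=K+V^\top\Delta V,\qquad I+\Delta=D^{-1/2}L_{UU}D^{-1/2}\succ0,$$
where $(I+\Delta)^{-1}-I$ is supported on missing pairs.

Call $L$ *clean* if $L_{rs}=0$ for all distinct probes that are nonadjacent in $G_0$. For clean $L$, the singleton probes show that $\Delta$ vanishes between different clusters. Each cluster block of $(I+\Delta)^{-1}$ therefore has the form $\left(\begin{smallmatrix}1&t^\top\\ t&I\end{smallmatrix}\right)$, with the center first and $\|t\|_2<1$.

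Set $y=-t/\sqrt{1-\|t\|_2^2}$ on the leaves of each cluster. Let $\rho_i$ be the sum of $y_a^2$ over the leaves of cluster $i$. Inverting the block gives, for leaves $a,b$ of that cluster,
$$\Delta_{c_ic_i}=\rho_i,\qquad\Delta_{c_ia}=y_a\sqrt{1+\rho_i},\qquad\Delta_{ab}=y_ay_b. \tag{4}$$

Conversely, every real $y$ defines an equivalent matrix through (4). That matrix is clean exactly when it vanishes on the test pairs. Put $\omega_v(i)=V_{a_{v,i},r_v}\,y_{a_{v,i}}$ for $i\in S_v$, and $\omega_v(i)=0$ otherwise. The test pairs give the equations
$$\langle\omega_v,\omega_{v'}\rangle=-K_{r_vr_{v'}}\qquad(\{v,v'\}\in\mathcal E), \tag{5}$$
$$y_{e_i}\sqrt{1+\rho_i}=\kappa_i\,\rho_{i-1},\qquad y_a\,y_{\bar a}=\kappa_a\,y_{e_{i-1}}^2, \tag{6}$$
where $a$ ranges over the working leaves of cluster $i$. Each $\kappa$ is minus a ratio of two products, each of two nonzero entries in probe columns of $V$. In (5), every weight has been absorbed into its own free variable. This is why the construction works for arbitrary weights.

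If $y$ is nonzero somewhere in cluster $i$, then (6) makes the next relay nonzero. Going around the cycle, all relays are nonzero. By (6) again, so are all working leaves and twins. Thus **either $y=0$ or $y$ has no zero entry**.

For $u,u'$ in one cluster, and a probe $r$ attached to that cluster at $u_0$,
$$L_{uu'}=\sqrt{D_{uu}D_{u'u'}}\,(I+\Delta)_{uu'},\qquad L_{ur}=\sqrt{D_{uu}}\,(I+\Delta)_{uu_0}V_{u_0r}. \tag{7}$$
All other entries in the rows $U$ vanish. So when $y\ne0$, the edges of $L$ that meet $U$ are exactly those of $G_1$.

Now suppose $G(K)=G_0$ and $G(L)=G_1$. Then $L$ is clean and $y$ has no zero entry. By (5), $(\omega_v)$ is a proper family that is orthogonal on $\mathcal E$. This contradicts Lemma 3 and proves part 1 of Theorem 1.

Put $\beta=\theta^{2/3}$ and let $K^*$ satisfy (2). Obtain $\tilde K$ by setting the entries of $K^*$ at $\{r^*,s^*\}$ to $-\tau$, where $0<\tau\le\beta^2$ is chosen below. For small $\theta_0$, both matrices are well conditioned by Gershgorin's theorem, and $K^*\in\mathcal K(\theta)$.

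Let $K\in\{K^*,\tilde K\}$, and let $L\in\mathcal K(\theta)$ be equivalent to $K$. Since $\|L\|_\infty\le2$, we have $\|\Delta\|_\infty\le3$. A probe column of $V$ has at most five nonzero entries, each of magnitude at most $3\beta$. Hence, for probes $r,s$,
$$|L_{rs}-K_{rs}|\le675\beta^2.$$
Choose $\theta_0$ so that $676\beta^2<\theta<\beta$. The edge strength condition then forces $L$ to be clean, while the edges of $G_0$ between probes survive. So either $L=K$ or $G(L)=G_1$.

For $K=K^*$, part 1 excludes the second case, so $K^*$ is identifiable. For $K=\tilde K$, the first case is excluded because $\tilde K$ is not clean. Therefore every member of $\mathcal K(\theta)$ equivalent to $\tilde K$ has graph $G_1$ and is identifiable.

#### 4.2.4 Construction of the Rival Model

It remains to find one such member. Let $\eta=\theta^{1/20}$, and take $(w_v)$ from part 2 of Lemma 3. Define $y$ on the working leaves by $\omega_v=\eta\beta w_v$. Let $\tau$ be the inner product of these vectors on $e^*$. Then (5) holds for $\tilde K$, and
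$$0<\tau\le\beta^2\eta^{2^k}.$$
Every working leaf satisfies $\eta^2\lesssim|y_a|\lesssim\eta$. The sum $\rho_i^0$ of their squares in cluster $i$ satisfies $\rho_i^0\asymp\eta^2$.

We solve (6) by a fixed point argument. Given a trial vector $\rho\in\prod_i[\rho_i^0,2\rho_i^0]$, use (6) to define the relays and then the twins. By (2), every $|\kappa|\asymp1$, so
$$|y_{e_i}|\asymp\eta^2,\qquad\eta^3\lesssim|y_{\bar a}|\lesssim\eta^2.$$
The resulting sum of squares in cluster $i$ lies between $\rho_i^0$ and $\rho_i^0+O(\eta^4)$. For small $\theta_0$, independent of $k$, this defines a continuous map of the product of intervals into itself. Brouwer's theorem gives a fixed point, and the corresponding $y$ solves (6).

Let $K'=\tilde K+V^\top\Delta V$ for this $y$. It is clean and equivalent to $\tilde K$. By (4) and (7), every edge meeting $U$ has magnitude $\gtrsim\beta\eta^6=\theta^{29/30}$. Edges between probes have magnitude at least $\beta-O(\beta^2)$. Also $\|K'-K^*\|_\infty\lesssim\eta$, and the degrees are bounded. So for small $\theta_0$, the matrix $K'$ is well conditioned and lies in $\mathcal K(\theta)$.

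Finally, for $n\le\theta^{-2^k/10}=\eta^{-2^{k+1}}$, Lemma 2 gives
$$\mathrm{TV}_n(K^*,K')\le\sqrt{2n}\,\tau\le\sqrt2\,\beta^2\le\theta.\qquad∎$$

### 4.3 Proof of the Upper Bound

#### 4.3.1 Reduction to $O_d(m)$ Unknowns

Let $U$ be the set of ends of missing pairs. Let $T$ consist of $U$ and its neighbors in $G(K^*)$, so that $|T|\le2m(d+1)$. For a symmetric matrix $A$ indexed by $T$ and a graph $F$ on $T$ of degree at most $d$, define
$$\varphi_F(A)=\min\|A-L-AHL\|_\infty.$$
The minimum is over symmetric $H,L$ indexed by $T$ such that:

* $H$ is supported on missing pairs and $\|H\|_\infty\le4$;
* $\|L\|_\infty\le2$, $L_{ij}^2\ge\theta^2$ on the edges of $F$, and all other off-diagonal entries of $L$ vanish;
* $L_{UU}\succeq0$.

This set is compact. If it is empty, the minimum is $+\infty$.

**Lemma 4.** *Let $K^*,K'\in\mathcal K(\theta,d)$ have covariances $\Sigma^*,\Sigma'$. Suppose that $\xi=4(d+1)^2\|\mathcal P_\Omega(\Sigma'-\Sigma^*)\|_\infty<\theta$. Put $A=K^*_{TT}$ and let $F$ be the restriction of $G(K')$ to $T$. Then $\varphi_F(A)\le\xi$. If $\varphi_F(A)=0$, some member of $\mathcal K(\theta,d)$ with graph $G(K')$ is equivalent to $K^*$.*

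**Proof.** Write $\Sigma'-\Sigma^*=H+E$, with $H$ supported off $\Omega$ and $E$ on $\Omega$. Then
$$K^*-K'=K^*HK'+K^*EK',\qquad\|K^*EK'\|_\infty\le\xi.$$
The rows of $K^*H$ outside $T$ vanish. Since $\xi<\theta$, the two graphs agree outside $T\times T$. Restricting the identity to $T\times T$, with $L=K'_{TT}$, proves the first claim.

Now let $(H,L)$ have zero residual. Form $K''$ by replacing the block $K^*_{TT}$ with $L$, and extend $H$ by zeros. The rows $U$ of both $K^*$ and $K''$ are supported in $T$. Hence $K^*-K''=K^*HK''$ holds in every entry, which says that $(\Sigma^*+H)K''=I$.

The block of $\Sigma^*+H$ outside $U$ is positive definite, and its Schur complement has inverse $L_{UU}\succeq0$. So $\Sigma^*+H\succ0$. Its diagonal is that of $\Sigma^*$, and $K''$ is the required matrix. ∎

#### 4.3.2 Rational Weights

We use the quadratic case of [JPT13, Theorem 1]. Let a subset of $\mathbb R^\nu$, with $\nu\ge2$, be defined by $\mu$ non-strict polynomial inequalities of degree at most two. Suppose their coefficients are integers of magnitude at most $h$. Then the minimum of a coordinate on a compact connected component is either zero or has magnitude at least
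$$\left(2^{4+\nu/2}\max\{h,2\nu+2\mu\}\right)^{-\nu4^\nu}. \tag{8}$$

Call $A$ *admissible* if $\|A\|_\infty\le2$ and $A_{UU}\succeq I/(4m)$. The block $K^*_{TT}$ is admissible, because $(K^*_{UU})^{-1}\preceq\Sigma^*_{UU}$ and $\operatorname{tr}\Sigma^*_{UU}\le4m$.

**Lemma 5.** *There is a constant $C'_d$ such that the following holds. If $A$ is admissible, and $\theta$ and the entries of $A$ are multiples of $1/Q$, then $\varphi_F(A)=0$ or $\varphi_F(A)\ge Q^{-2^{C'_dm}}$.*

**Proof.** We may assume $0<\varphi_F(A)\le r_0:=1/(16m^2)$. Consider the triples $(H,L,r)$ that satisfy all the constraints except $L_{UU}\succeq0$, together with
$$\|A-L-AHL\|_\infty\le r\le r_0.$$
This set is compact. It is defined by $O_d(m^2)$ quadratic inequalities in $O_d(m)$ variables. After clearing denominators, the coefficients are integers of size $O(Q^2)$.

On this set, $(I+A_{UU}H_{UU})L_{UU}$ differs from $A_{UU}$ by at most $2mr_0=1/(8m)$ in spectral norm. So $L_{UU}$ is never singular, and its inertia is constant on each connected component. On the component containing a minimizer for $\varphi_F(A)$, we therefore have $L_{UU}\succ0$ throughout. The minimum of $r$ on that component is exactly $\varphi_F(A)$. Now apply (8). ∎

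Lemmas 4 and 5 prove part 1 of Theorem 2.

#### 4.3.3 Random Weights

We compare volume with grid points, in the spirit of [Koi95]. Let $Q$ be a multiple of $1/\theta$. Let $\mathcal B$ be the set of admissible $A$ such that $0<\varphi_F(A)<Q^{-2^{C'_dm}}$ for some $F$. By Lemma 5, no matrix in $\mathcal B$ has all its entries in $Q^{-1}\mathbb Z$.

Fix $F$ and all but one of the free entries of $A$. The condition on the remaining entry is a formula with two quantifier blocks. It uses $\mathrm{poly}(m)$ variables and $\mathrm{poly}(m)$ polynomials of degree at most three, if we express semidefiniteness by a Gram factorization.

By quantifier elimination [BPR06, Theorem 14.16], such a formula is equivalent to a quantifier-free one with $2^{\mathrm{poly}(m)}$ polynomials of degree $2^{\mathrm{poly}(m)}$. These bounds do not depend on the real coefficients. There are at most $2^{|T|^2}$ choices of $F$. So the section of $\mathcal B$ by any coordinate line has at most $B=2^{\mathrm{poly}(m)}$ boundary points, where $B$ depends only on $m$ and $d$.

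Round the random entries of $K^*_{TT}$ down to multiples of $1/Q$, one at a time. If $K^*_{TT}\in\mathcal B$, some step leaves $\mathcal B$. At that step, the entry being rounded is within $1/Q$ of one of at most $B$ points determined by the other entries. Independence gives
$$\Pr(K^*_{TT}\in\mathcal B)\le\frac{2B|T|^2}{\theta Q}.$$
Take $Q=\theta^{-1}\lceil2B|T|^2/\delta\rceil$, which is at most $(\theta\delta)^{-\mathrm{poly}(m)}$. Lemma 4 then proves part 2, after enlarging $C_d$.

#### 4.3.4 Sampling Error

Each pair in $\Omega$ appears in a sample with probability at least $1/l$. Chernoff's bound shows that it appears at least $n/(2l)$ times, except with probability $e^{-n/(8l)}$. The products $X_iX_j$ have bounded subexponential norm. Bernstein's inequality and a union bound therefore give
$$\|\Sigma^n_\Omega-\mathcal P_\Omega(\Sigma^*)\|_\infty\le\varepsilon/3$$
with probability at least $1-\delta$, for the stated $n$.

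On this event $K^*$ is feasible for (1). The observed covariances of any feasible matrix are within $2\varepsilon/3$ of those of $K^*$. By the gap property, its graph belongs to an equivalent member of $\mathcal K(\theta,d)$. Every minimizer thus has graph $G(K^*)$. This proves part 3. ∎

## 5 Numerical Example

In Theorem 1, the rival is denser than the truth and the constants are not explicit. The following example uses special weights. In exchange, the rival is sparser, and each variable misses at most one partner.

**Proposition 3.** *Let $0<\theta\le10^{-5}$ and $p\ge6m+2$, and suppose the $m\ge1$ missing pairs are disjoint. There are well-conditioned $K^*,K'\in\mathcal K(\theta,13)$ such that $G(K')$ is $G(K^*)$ with one edge removed. Each is the unique sparsest matrix in its entire equivalence class, and*
$$\mathrm{TV}_n(K^*,K')\le10^{-3}\qquad\text{for all }n\le(2\cdot10^4\,\theta)^{-2^{m+1}}.$$

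Each additional missing pair squares this bound. For $\theta=10^{-5}$ and $p=62$, hiding 10 of the 1891 pairs makes $5^{2048}>10^{1431}$ samples insufficient.

**Proof.** Put $\gamma=1/200$ and $x=\theta/\gamma^2\le0.4$, and define
$$\phi(z)=z+4/z-2=2+(z-2)^2/z.$$
Let the missing pairs be $\{a_i,b_i\}$, with union $U$. Outside $U$, choose disjoint sets $Y_i,Z_i$, of size one for $i=0$ and size two for $1\le i\le m$. With $\mathbf 1$ denoting indicator vectors, set
$$f_i=\mathbf 1_{a_i}+\mathbf 1_{b_i}+2\gamma(\mathbf 1_{Y_i}+\mathbf 1_{Z_i}+\mathbf 1_{Y_{i-1}}-\mathbf 1_{Z_{i-1}}),\qquad g_i=\mathbf 1_{a_i}-\mathbf 1_{b_i}+2\gamma(\mathbf 1_{Y_i}+4\cdot\mathbf 1_{Z_i}).$$
For $z\in(0,\infty)^m$, let
$$K_\zeta(z)=J_\zeta+\frac14\sum_{i=1}^m\left[(1+z_i)f_if_i^\top+(1+z_i^{-1})g_ig_i^\top\right].$$
The symmetric matrix $J_\zeta$ vanishes on the rows $U$. Outside $U$, choose it so that the part of $K_\zeta(z)$ independent of $z$ equals:

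* $1$ on the diagonal;
* $(2+x)\gamma^2$ between $Y_0$ and $Z_0$;
* $-2\gamma^2$ between $Y_i$ and $Z_i$ for $1\le i<m$;
* $-(2+\zeta)\gamma^2$ between $Y_m$ and $Z_m$;
* $0$ elsewhere.

Put $\zeta'=\phi^m(2+x)$, where the power denotes iteration, and $z'_i=\phi^{i-1}(2+x)$. Define
$$K^*=K_2(2,\dots,2),\qquad K'=K_{\zeta'}(z').$$
All these coordinates lie in $[2,2.4]$. For both matrices, the block $D$ on $U$ has spectrum in $[0.7,1.7]$, and the difference from $D\oplus I$ has absolute row sums below $25\gamma$. So both are well conditioned.

The block of $K_\zeta(z)$ on $\{a_i,b_i\}$ has an inverse with unit diagonal and off-diagonal entry $(1-z_i)/(1+z_i)$. The matrix $M$ of Lemma 1 has rows $(f_i\pm g_i)/2$. Hence the two equivalence classes are exactly $\{K_2(z)\}$ and $\{K_{\zeta'}(z)\}$.

Write $z_{m+1}=\zeta$. The following entries are the only ones that vanish for some $z$ but not for all.

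| Position | Value | Number of pairs |
|---|---|---|
| $Y_i\times Z_i$, $i\ge1$ | $\gamma^2(\phi(z_i)-z_{i+1})$ | 4 |
| $Y_0\times Z_0$ | $\gamma^2(2+x-z_1)$ | 1 |
| $\{b_i\}\times(\{a_i\}\cup Y_i)$ | positive multiple of $z_i-1$ | 3 |
| $\{b_i\}\times Z_i$ | positive multiple of $z_i-4$ | 2 |

So the graphs of $K^*$ and $K'$ differ only in the edge between $Y_0$ and $Z_0$, which has weight $\theta$ in $K^*$. By inspection, all other edges have magnitude at least $2\gamma^2\ge\theta$, and the degrees are at most 13.

To count edges for general $z$, cut the sequence $1,\dots,m$ into runs after each $i$ with $z_{i+1}\ne\phi(z_i)$. Each cut adds four edges. An index deletes edges only if $z_i\in\{1,4\}$, or if $i=1$ and $z_1=2+x$. Since $\phi(1)=\phi(4)=3$ and $\phi$ maps $[2,3]$ into itself, each run has at most one such index. A run ending in a cut therefore adds at least one edge on balance.

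A final run that does not end in a cut contains neither 1 nor 4. Otherwise we would have $\zeta\ge\phi^m(3)>\zeta'>2$. So every sequence with a cut has balance at least $1$. For $\zeta=2$, the only sequence without cuts is $(2,\dots,2)$, with balance $0$. For $\zeta=\zeta'$, the sequence $z'$ has balance $-1$, and any other sequence without cuts has balance $0$. This proves both uniqueness claims.

Finally, $\tilde K=K_{\zeta'}(2,\dots,2)$ is equivalent to $K'$. It differs from $K^*$ in eight entries, each by $\gamma^2(\zeta'-2)\le2\gamma^2(x/2)^{2^m}$. Since $x/2=2\cdot10^4\,\theta$, Lemma 2 completes the proof. ∎

## 6 Concluding Remarks

In inverse matrix completion, identifiability alone guarantees no better than a doubly exponential sample size. This remains so for well-conditioned models with random weights on a suitable bounded-degree graph. A polynomial guarantee must therefore restrict the graphs or the patterns, or assume a quantitative form of injectivity.

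Two questions remain open. The first is the exact base of the inner exponential, which our bounds leave undetermined. The second is whether the doubly exponential cost persists when the rival's weights are random as well.
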